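\documentclass{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[british]{babel}
\usepackage{enumerate,bm,amsmath,amssymb,amsthm,booktabs,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\E}{\mathbb{E}}
\tikzset{dot/.style={circle,fill,minimum size=6pt,inner sep=0pt},
lat/.style={circle,fill=black!40,minimum size=6pt,inner sep=0pt},
ar/.style={->,>=stealth}}
\title[Closed-Form Likelihood Maxima with Latent Root Variables]{A Note on Closed-Form Likelihood Maxima in Bayesian Networks with Latent Root Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
The likelihood of a Bayesian network with latent root nodes is bounded by that of an \emph{empirical} network, whose maximum is a product of ratios of counts. We ask when this bound is the true maximum for data sampled from the network itself, and whether another closed form can replace it when it is not. For almost all parameters, and with probability tending to one as the sample grows, we prove that (i) if the roots have enough states and the graph passes a polynomial-time test, the bound is attained; (ii) if they have enough states and the graph fails the test, the maximum likelihood is a number that cannot be expressed by radicals; and (iii) if they do not have enough states, it is irrational. The result covers all graphs and all categorical variables, Boolean ones included.
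\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
With complete data, the maximum likelihood of a Bayesian network is a product of ratios of counts. Latent variables generally force us to use iterative methods such as EM, and it is then useful to know the value that an optimal run should reach. For networks whose latent variables are the root nodes, Zaffalon and Antonucci \cite{za}, extending \cite{cem}, propose as a target the maximum $\lambda^*$ of the log-likelihood of an \emph{empirical} network over the manifest variables. They show that $\lambda^*$ is an upper bound, reached exactly when the data are \emph{compatible} with the model. A sample need not be compatible with the model that generated it, however. For which networks is $\lambda^*$ the right target on a typical sample? And for the others, is there a better formula?

In this note we answer both questions by looking at the maximum likelihood as an algebraic number. When the roots have enough states there are only two possibilities, which a simple graphical test tells apart. Either the empirical network, built along a suitable order, gives the exact maximum; or no sequence of arithmetic operations and root extractions does, even one tailored to the dataset. With fewer states the maximum is irrational, so that no product of ratios of counts can equal it.

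Closed forms have been studied mostly for fully observed models. Geiger, Meek and Sturmfels \cite{gms} show that an undirected model has a rational estimator if and only if it is decomposable, and find an unsolvable quintic for the four-cycle. Rational estimators are described algebraically in \cite{huh,dms}, sufficient conditions for chain graphs are in \cite{drton}, and Galois groups of some small latent class models are computed in \cite{hrs}. On the latent side, we rely on the description of the equality constraints by Evans \cite{evans} and Evans and Richardson \cite{er}. Our test uses pairs of nodes akin to the densely connected ones of \cite{ser}, and is related to the tests in \cite{bns} for the absence of equality constraints, or of non-ordinary ones. Evans \cite{evans23} shows that a model with unrestricted latent variables equals a latent-free one exactly when it has no inequality constraints. He too argues by reduction to small obstructions, but the dividing line is different: the instrumental graph has inequality constraints and passes our test. We know of no earlier classification of solvability by radicals for categorical networks with latent variables.

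The rest of the note has three steps. Sect.~\ref{sec:peel} introduces the test. Sect.~\ref{sec:arith} relates the maximum likelihood of a random sample to a Galois group, and shows that this group is unsolvable for three models over three Boolean variables. Sect.~\ref{sec:main} gives the main result, whose proof finds one of those models inside every graph that fails the test. We conclude in Sect.~\ref{sec:conc}.

\section{Peeling Bayesian Networks with Latent Roots}\label{sec:peel}
All variables are categorical, with at least two states. Let $\mathcal{G}$ be the graph of a \emph{Bayesian network} (BN) with latent roots $\bm{Y}$ and manifest internal variables $\bm{Z}:=(Z_v)_{v\in V}$. Write $d_v$ for the number of states of $Z_v$, $\Omega$ for the set of joint states $\bm{z}$, and $\pa(v)$ for the \emph{internal} parents of $v$. Each quantification $B$ of the BN gives a \emph{probability mass function} (PMF) $P(\bm{Z})$, and $\mathcal{M}$ is the set of these PMFs. For a dataset of $N$ records with counts $n(\bm{z})$, put
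\[
l^*:=\max_{P\in\mathcal{M}}\sum_{\bm{z}}n(\bm{z})\log P(\bm{z})\,,\qquad L^*:=\exp l^*\,.
\]

For $S\subseteq V$, let $T(S):=S\cup\pa(S)$, and let $H(S):=S\setminus\pa(S)$ be the set of \emph{sinks} of $S$. We abbreviate $S\setminus\{v\}$ to $S-v$. A non-empty $S$ is \emph{connected} if it becomes a connected graph when we join its nodes that share a root parent. The \emph{c-components} of a set are its maximal connected subsets.

Given a topological order of $V$, let $S_v$ be the c-component of $v$ in the set formed by $v$ and its predecessors. Every $P\in\mathcal{M}$ factorises as \cite{tian}
\begin{equation}\label{eq:emp}
P(\bm{z})=\prod_{v\in V}P(z_v|\bm{z}_{T(S_v)-v})\,.
\end{equation}
This is the \emph{empirical} BN of \cite{za}, with the order made explicit and Tian's parent sets. (Larger parent sets can only weaken the bound.) Its log-likelihood has a maximum $\lambda^*\geq l^*$, reached at the relative frequencies. In particular, $\exp\lambda^*$ is rational.

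The PMFs in $\mathcal{M}$ may obey further equalities, which define the \emph{nested Markov model} \cite{evans,er}. Put $\mathcal{K}(\emptyset):=\{1\}$. For non-empty $W\subseteq V$, let $\mathcal{K}(W)$ consist of the positive functions $q$ on $\Omega$ that depend only on $\bm{z}_{T(W)}$ and are such that:
\begin{enumerate}[(a)]
\item $\sum_{z_v}q\in\mathcal{K}(W-v)$ for each $v\in H(W)$;
\item if $W$ is not connected, $q=\prod_S q_S$ over the c-components $S$ of $W$, with $q_S\in\mathcal{K}(S)$.
\end{enumerate}
Conversely, $\mathcal{K}(W)$ contains every product as in (b), and every $q'/d_v$ with $v\in H(W)$ and $q'\in\mathcal{K}(W-v)$. Both facts follow by induction on $|W|$, because a sink of $W$ occurs in one factor only, and remains a sink when another sink is deleted.

Let $\mathcal{N}_W$ be the set of PMFs $q/\prod_{v\notin W}d_v$ with $q\in\mathcal{K}(W)$. We call $A\subseteq V$ \emph{admissible} in $W$ if
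\[
H(R)\subseteq A\subseteq T(R)\quad\text{for some connected }R\subseteq W\,,
\]
and call $R$ a \emph{witness} of $A$. These are the parameterising sets of \cite{evans}. A witness of $A$ contains every sink of $W$ that lies in $A$. Let $\Lambda_A$ be spanned by the products $\prod_{v\in A}g_v(z_v)$ in which each $g_v$ sums to zero. The following is known \cite{evans,er}.

\begin{proposition}\label{prop:known}
\begin{enumerate}[(i)]
\item $\mathcal{N}_W$ is an analytic manifold, smoothly parametrised by polynomials with rational coefficients. The factors $q_S$ in (b) are unique, and are rational functions of $q$ with rational coefficients.
\item The tangent space of $\mathcal{N}_W$ at the uniform PMF is the direct sum of the $\Lambda_A$ with $A$ admissible in $W$. Thus $\dim\mathcal{N}_W=\sum_A\prod_{v\in A}(d_v-1)$, over the same sets.
\item The positive members of $\mathcal{M}$ belong to $\mathcal{N}_V$. If every root has at least $|\Omega|$ states, $\dim\mathcal{M}=\dim\mathcal{N}_V$.
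\end{enumerate}
\end{proposition}
The last claim is proved in \cite{evans} for unrestricted roots; $|\Omega|$ states suffice by Carath\'eodory's theorem, applied to one root at a time \cite{rgw}. We call the BN \emph{full} if $\dim\mathcal{M}=\dim\mathcal{N}_V$. This is what we mean by the roots having enough states.

We now define the test. A sink $v$ of a connected set $S$ is \emph{free} if $\{u,v\}$ is admissible in $S$ for every $u\in T(S)$. A free sink has three properties.
\begin{enumerate}[(F1)]
\item Every $A$ with $v\in A\subseteq T(S)$ is admissible in $S$. Indeed, a union of witnesses of the pairs $\{u,v\}$, $u\in A$, is a witness of $A$.
\item Every $u\in T(S)\setminus S$ is an ancestor of $v$. Indeed, a witness of $\{u,v\}$ has $v$ as its only sink and contains a child of $u$.
\item No proper descendant of $v$ lies in $T(S)$. Indeed, a directed path from $v$ leaves $S$ at once. To end in $T(S)$ it must meet $T(S)\setminus S$, and (F2) then gives a cycle.
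\end{enumerate}
A set $W$ is \emph{peelable} if it can be emptied by repeatedly deleting a free sink of one of the c-components of what is left. We call $\mathcal{G}$ peelable if $V$ is.

Freeness can be checked in polynomial time. Start from $R:=S$. Keep only the nodes with a directed path (possibly trivial) within $R$ to $u$ or $v$, pass to the c-component of $v$, and repeat until nothing changes. Every witness of $\{u,v\}$ survives, so the pair is admissible if and only if $u\in T(R)$ at the end. We shall see that free sinks can be deleted greedily, without backtracking.

\begin{proposition}\label{prop:peel}
Let $W$ be peelable, and let $S_v$ be the c-component from which $v\in W$ is deleted. The graph $\mathcal{E}$ on $V$ with arcs $u\to v$ for $v\in W$ and $u\in T(S_v)-v$ is acyclic. Every PMF in $\mathcal{N}_W$ factorises according to $\mathcal{E}$, with uniform tables outside $W$. If $W=V$, then $\mathcal{E}$ is the graph of the empirical BN for any topological order of $\mathcal{E}$, and this BN has dimension $\dim\mathcal{N}_V$.
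\end{proposition}
\begin{proof}
If $w\to u\to v$ in $\mathcal{E}$ and $u\in S_v$, then $S_u\subseteq S_v-v$. Hence $w\in T(S_v)-v$, that is, $w\to v$. All arcs $u\to v$ of a shortest cycle would therefore have $u\notin S_v$, and (F2) would give a cycle in $\mathcal{G}$. The factorisation follows by induction from (a) and (b), since for $q\in\mathcal{K}(S_v)$ the ratio $q/\sum_{z_v}q$ is a table for $Z_v$ given $T(S_v)-v$.

Let $W=V$. A topological order of $\mathcal{E}$ is topological for $\mathcal{G}$, and puts $v$ last in $S_v$. If $w\notin S_v$ shares a root with a node of $S_v$, then $w$ was deleted before $v$ and $v\in S_w$, so $w$ follows $v$ in the order. Thus $S_v$ is the set used in Eq.~\eqref{eq:emp}. The empirical BN has dimension $\sum_v\sum_{v\in A\subseteq T(S_v)}\prod_{u\in A}(d_u-1)$. The sets $A$ in this sum are distinct, as $v$ is the last node of $A$, and admissible by (F1). The dimension is therefore at most $\dim\mathcal{N}_V$, and the factorisation gives the reverse inequality.
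\end{proof}

\begin{figure}[htp!]
\centering
\begin{tikzpicture}[scale=0.7]
\foreach \i in {1,2,3}{\node[dot,label=below:{$Z_\i$}] (a\i) at (2*\i,0) {};}
\node[lat] (y1) at (3,1.3) {};
\node[lat] (y2) at (5,1.3) {};
\draw[ar] (y1)--(a1); \draw[ar] (y1)--(a2); \draw[ar] (y2)--(a2); \draw[ar] (y2)--(a3);
\foreach \i in {1,2,3,4}{\node[dot,label=below:{$Z_\i$}] (b\i) at (8+2*\i,0) {};}
\node[lat] (y3) at (14,1.8) {};
\node[lat] (y4) at (10,0.9) {};
\node[lat] (y5) at (14,0.9) {};
\draw[ar] (b1)--(b2); \draw[ar] (b2)--(b3); \draw[ar] (b3)--(b4);
\draw[ar] (y3)--(b2); \draw[ar] (y3)--(b4); \draw[ar] (y4)--(b1); \draw[ar] (y5)--(b3);
\end{tikzpicture}
\caption{A peelable graph (left) and one that is not (right). Latent roots are grey.}\label{fig:ex}
\end{figure}

On the left of Fig.~\ref{fig:ex}, only node $2$ is free at first, so the order must end with $Z_2$. An order ending elsewhere misses the independence of $Z_1$ and $Z_3$. On the right, the c-component $\{2,4\}$ has no free sink, because neither $\{2,3\}$ nor $\{1,4\}$ is admissible in it. Adding the arc $Z_1\to Z_4$ makes this graph peelable.

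\section{Likelihood Arithmetic}\label{sec:arith}
A number or vector is \emph{radical} if it can be obtained from the rationals by arithmetic operations and root extractions. By a \emph{smooth model} we mean an analytic manifold $\mathcal{P}$ of positive PMFs on a finite set $\Omega$, whose Zariski closure $X$ has the same dimension and is the closure of the image of a polynomial map with rational coefficients.

A \emph{critical point} for $n\in\mathbb{C}^\Omega$ is a smooth point $p$ of $X$, with no zero coordinate, at which $\sum_z n_z\,dp_z/p_z$ vanishes on the tangent space. The pairs $(p,n)$ form a vector bundle over an open part of $X$. This is an irreducible variety of dimension $|\Omega|$ \cite{huh}, defined over $\mathbb{Q}$. A generic $n$ thus has a finite number $m$ of critical points, the \emph{maximum likelihood degree}. Their coordinates generate a Galois extension of the function field $\mathbb{Q}(n)$, whose group $\Gamma$ permutes them transitively. We call $\mathcal{P}$ \emph{solvable} if $\Gamma$ is.

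A \emph{branch} at $n_0\in\mathbb{C}^\Omega$ is an analytic map $p(n)$, defined near $n_0$, whose value is a critical point for a dense set of $n$. Any $P\in\mathcal{P}$ is a non-degenerate maximum of $\sum_zP_z\log p_z$ on $\mathcal{P}$. For $n$ near $P$, the function $\sum_z n_z\log p_z$ therefore has a unique maximiser $\hat{p}(n)$ near $P$, the \emph{local estimate}. It is an analytic retraction onto $\mathcal{P}$, and hence a branch. Rescaling $n$ does not change it.

\begin{proposition}\label{prop:arith}
Let $\mathcal{P}$ be a smooth model.
\begin{enumerate}[(i)]
\item If $\mathcal{P}$ is solvable, every branch at a rational point $n_0$ has a radical value at $n_0$.
\item Let $n$ be the counts of $N$ independent records from $P\in\mathcal{P}$. With probability tending to one, $\prod_z\hat{p}_z(n)^{n_z}$ is an algebraic number of degree $m$ whose minimal polynomial has Galois group $\Gamma$.
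\end{enumerate}
Hence, for any $P\in\mathcal{P}$, the model is solvable if and only if $\hat{p}(n)$ is radical for all rational PMFs $n$ near $P$.
\end{proposition}
\begin{proof}
(i) The automorphisms of $\mathbb{C}$ act on the coefficients of formal power series in $n-n_0$, and fix $\mathbb{Q}(n)$. They send the Taylor series of the branch to critical points for the generic $n$. The field generated over $\mathbb{Q}(n)$ by this orbit embeds in the Galois extension above, so its automorphism group is a subquotient of $\Gamma$. Thus $\mathrm{Aut}(\mathbb{C})$ acts through a finite solvable group on the orbit, and hence on the constant terms. These are the conjugates of $p(n_0)$.

(ii) Put $k:=|\Omega|$. Let $\Theta$ be the set of $n\in\mathbb{Z}^k$ that fail to have $m$ critical points permuted by the Galois group of $\mathbb{Q}$ as by $\Gamma$. By Hilbert's irreducibility theorem, $\Theta$ is a thin set \cite[Sect.~9.2]{serre}. Therefore there are $c<1$ and a set of primes $\varpi$ of positive density such that $\Theta$ meets at most $c\varpi^k$ classes modulo $\varpi$ \cite[Sect.~13.2]{serre}. As $\Theta$ is closed under multiplication by non-zero integers, its reduction meets all the hyperplanes $\sum_z n_z=s$, $s\neq0$, in equally many points. After discarding small primes, it fills at most a fraction $c'<1$ of each of them.

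Fix $j$. For large $N$ we can choose $j$ of these primes below $(\log N)^2$ that do not divide $N$, since $N$ has at most $\log_2N$ prime factors. Let $K$ be their product. For non-constant $\xi\in(\mathbb{Z}/K)^k$,
\[
\bigl|\E\,e^{2\pi i\,\xi\cdot n/K}\bigr|=\Bigl|\sum_zP_z\,e^{2\pi i\,\xi_z/K}\Bigr|^N\leq e^{-\kappa N/K^2}\,,
\]
where $\kappa>0$ depends only on $P$. So $n$ modulo $K$ is uniform on $\sum_z n_z\equiv N$, up to a total variation error of at most $K^ke^{-\kappa N/K^2}\to0$. By the Chinese remainder theorem, $\limsup\Pr(n\in\Theta)\leq(c')^j$. Since $j$ is arbitrary, $\Pr(n\in\Theta)\to0$.

We must still pass from $\hat{p}$ to the value of the likelihood. Let $\Xi$ be the set of PMFs $n$, in a small ball around $P$, for which either $\hat{p}(n)$ is singular in $X$, or some critical point $p\neq\hat{p}(n)$ satisfies
\begin{equation}\label{eq:tie}
\sum_z n_z\log|p_z|=\sum_z n_z\log\hat{p}_z(n)\,.
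\end{equation}
This set has empty interior in the simplex. Otherwise, by homogeneity, Eq.~\eqref{eq:tie} would hold for one branch $p\neq\hat{p}$ on a ball of $\mathbb{R}^k$. Differentiating in $n_z$ and using criticality gives $|p_z|=\hat{p}_z$ for all $z$. Both vectors sum to one, so $p=\hat{p}$, a contradiction.

The set $\Xi$ is definable in the real exponential field, which is o-minimal \cite{wilkie}. Use the first $k-1$ coordinates on the simplex. By cell decomposition \cite{dries}, $\Xi$ is a finite union of sets on each of which one coordinate is a function of the earlier ones. Given the other $k-2$ counts, the corresponding count is binomial, with a number of trials that diverges in probability. Hence $\Pr(n/N\in\Xi)\to0$.

Finally, let $n/N$ be in the ball and outside $\Xi$, with $n\notin\Theta$. An automorphism that moves $\hat{p}(n)$ sends it to another critical point, and so changes the modulus of $\prod_z\hat{p}_z(n)^{n_z}$. This number thus generates the same field as $\hat{p}(n)$, which proves (ii).
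\end{proof}

We shall use the following \emph{restriction principle}. Let a group of permutations of $\Omega$ preserve a solvable model $\mathcal{P}$ and fix $P\in\mathcal{P}$. If, near $P$, the invariant members of $\mathcal{P}$ coincide with a smooth model $\mathcal{P}'$, then $\mathcal{P}'$ is solvable. To see this, note that the likelihood of an invariant PMF depends only on the totals of $n$ over the orbits. We may thus take $n$ invariant, and regard $\mathcal{P}'$ as a model on $\Omega$ or on the orbits, as we please. By uniqueness $\hat{p}(n)$ is then invariant, so it is also the local estimate in $\mathcal{P}'$, and Prop.~\ref{prop:arith} applies.

\begin{proposition}\label{prop:three}
None of the following models for three variables $s,t,r\in\{-1,1\}$ is solvable:
\begin{align*}
\mathcal{P}_1&:\quad\E[t]=\E[st]=\E[r]=\E[rt]=0\,,\\
\mathcal{P}_2&:\quad\E[t]=\E[st]=\E[r]=0\,,\\
\mathcal{P}_3&:\quad\E[st]=\E[s]\,\E[t],\quad\E[r]=0\,.
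\end{align*}
\end{proposition}
\begin{proof}
\emph{Model $\mathcal{P}_1$.} With $\sigma:=(s,rs,rst)$, its PMFs are $p_\sigma=(1+\mu\cdot\sigma)/8$, $\mu\in\mathbb{R}^3$. Put $x_i:=\mu_i+(1-\mu_1-\mu_2-\mu_3)/2$. The eight numbers $4p_\sigma$ become
\[
x_i,\quad 1-x_i\quad(i=1,2,3),\qquad x_1+x_2+x_3-1,\qquad 2-x_1-x_2-x_3\,.
\]
Give the last cell a zero count. The other seven planes enclose five bounded regions: two in the unit cube, and three tetrahedra outside it. For positive counts there is one critical point in each bounded region and no other complex one \cite{varchenko}. All five are non-degenerate, by strict concavity. When the seven counts equal one, the equations are
\[
\frac1{x_i}-\frac1{1-x_i}+\frac1{x_1+x_2+x_3-1}=0\,.
\]
Their solutions are the three permutations of $(\frac45,\frac45,-\frac13)$ and the two points $\frac{3\pm\sqrt2}{7}(1,1,1)$. Acting on Taylor series as in the proof of Prop.~\ref{prop:arith}(i), an automorphism with $\sqrt2\mapsto-\sqrt2$ exchanges two solutions and fixes three. The Galois group of this seven-parameter family is transitive, by the same vector bundle argument as before, and contains a transposition. It is therefore the symmetric group $\mathfrak{S}_5$.

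By Hilbert's theorem, the group is still $\mathfrak{S}_5$ for some rational counts arbitrarily close to one. Their critical points are non-radical, non-degenerate and off the eighth plane. They extend to branches of $\mathcal{P}_1$, and Prop.~\ref{prop:arith}(i) applies.

\emph{Model $\mathcal{P}_2$.} With $\sigma:=(t,st,r)$, the constraint is $\E[\sigma]=0$. For a PMF $n$ near the uniform one, let $\mu$ maximise $\sum_\sigma n_\sigma\log(1+\mu\cdot\sigma)$, as for $\mathcal{P}_1$. Put $p_\sigma:=n_\sigma/(1+\mu\cdot\sigma)$. Then $\sum_\sigma p_\sigma\sigma=0$, and so $\sum_\sigma p_\sigma=\sum_\sigma p_\sigma(1+\mu\cdot\sigma)=1$. Moreover, $n_\sigma/p_\sigma=1+\mu\cdot\sigma$ is orthogonal to the tangent space of $\mathcal{P}_2$. Thus $p$ is the local estimate in $\mathcal{P}_2$. If it is radical, so is $\mu$. Solvability of $\mathcal{P}_2$ would therefore imply that of $\mathcal{P}_1$.

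\emph{Model $\mathcal{P}_3$.} The table gives a parametrisation of $4p$, together with a rational point $n_0$. Negative entries are allowed in Prop.~\ref{prop:arith}(i).
\[
\begin{array}{ccccc}
\toprule
(s,t)&4p\ \ (r=1)&4p\ \ (r=-1)&n_0\ \ (r=1)&n_0\ \ (r=-1)\\
\midrule
(1,1)&\eta_0&\alpha\beta-\eta_0&0&-3\\
(1,-1)&\alpha(2-\beta)-\eta_1&\eta_1&2&0\\
(-1,1)&(2-\alpha)\beta-\eta_2&\eta_2&1&0\\
(-1,-1)&2(\alpha-1)(\beta-1)-\eta_0+\eta_1+\eta_2&2-\alpha\beta+\eta_0-\eta_1-\eta_2&-2&4\\
\bottomrule
\end{array}
\]
Let $\nu_i$ be the count of the cell $\eta_i$, and $F$ the contribution of the other five cells to the log-likelihood. The likelihood equations read
\begin{equation}\label{eq:sys}
\partial_\alpha F=\partial_\beta F=0\,,\qquad \nu_i+\eta_i\,\partial_{\eta_i}F=0\quad(i=0,1,2)\,.
\end{equation}
At $n_0$ we solve them with $\eta=0$. Writing $Q:=(\alpha-1)(\alpha-2)$, the first two become
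\[
1+\frac1Q=\frac4{2-\alpha\beta}=1+\frac{\beta}{(\beta-1)(\beta-2)}\,.
\]
Equivalently, $\alpha\beta=2(1-Q)/(1+Q)$ and $\beta+2/\beta=3+Q$. Eliminating $\beta$ by the former,
\[
\beta+\frac2\beta-3-Q=\frac{Q\,f(\alpha)}{\alpha(1-Q^2)}\,,\qquad f(x):=x^5-5x^4+13x^3-15x^2+3x+1\,.
\]
The values of $f$ at $-1,0,1,2$ are $-36,1,-2,3$, so $f$ has no rational root. Modulo $3$ it is $x+1$ times the irreducible $x^4+x^2-x+1$. Hence $f$ is irreducible. It has at least three real roots, and not five, since the squares of the roots sum to $-1$. Its Galois group is thus $\mathfrak{S}_5$.

As $f(\frac12)>0>f(\frac35)$, we can take a root $\alpha\in(\frac12,\frac35)$. Then $\frac12<Q<1$, whence $0<\beta<\frac43$, and $\beta+2/\beta>3$ forces $\beta<1$. The five cells in $F$ are positive there, and so is $\delta:=4/(2-\alpha\beta)+1/((1-\alpha)(1-\beta))$. The three derivatives $\partial_{\eta_i}F$ equal
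\[
\frac3{\alpha\beta}+\delta,\qquad-\frac2{\alpha(2-\beta)}-\delta,\qquad-\frac1{(2-\alpha)\beta}-\delta\,,
\]
and none of them vanishes. The Jacobian of Eq.~\eqref{eq:sys} is block triangular, and its $(\alpha,\beta)$ block is invertible because $\alpha$ is a simple root. The solution therefore extends analytically around $n_0$, with $\eta_i\neq0$ whenever $\nu_i\neq0$. This is a branch whose value at $n_0$ is not radical.
\end{proof}

\section{Closed-Form Characterisation}\label{sec:main}
We can now state the main result. `Almost every' refers to Lebesgue measure on the parameters.

\begin{theorem}\label{th:main}
Fix $\mathcal{G}$ and the numbers of states of all variables. For almost every quantification $B$, the following holds for $N$ independent records from $B$, with probability tending to one as $N\to\infty$.
\begin{enumerate}[(i)]
\item If the BN is full and $\mathcal{G}$ is peelable, then $l^*=\lambda^*$ for the order in Prop.~\ref{prop:peel}.
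\item If the BN is full and $\mathcal{G}$ is not peelable, then $L^*$ is algebraic but not radical.
\item If the BN is not full, then $L^*$ is algebraic but not rational.
\end{enumerate}
In cases (ii) and (iii), $l^*<\lambda^*$ for every order, so the dataset is compatible with no quantification of the BN.
\end{theorem}

The proof needs three more propositions. Call a set \emph{reachable} if it is obtained from $V$ by repeatedly deleting a sink or passing to a c-component. Call it \emph{stuck} if it is reachable, connected, and has no free sink. A graph that is not peelable has a stuck set. We first show that all minimal stuck sets share one pattern.

\begin{proposition}\label{prop:pattern}
Let $S$ be an inclusion-minimal stuck set. There are distinct $a,b\in H(S)$, a node $c\in T(S)\setminus\{a,b\}$ and a set $J$ with $b\in J\subseteq T(S)-a$ such that, in $S$,
\[
\{a,c\}\text{ and }J\text{ are not admissible,}\qquad J\triangle\{a\}\text{ and }J\triangle\{a,c\}\text{ are admissible.}
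\]
\end{proposition}
\begin{proof}
Let $\an(A)$ be the set of nodes of $S$ with a directed path (possibly trivial) within $S$ to a node of $A$. We claim that
\begin{equation}\label{eq:anc}
\text{if $R\subseteq\an(A)$ is connected and $A\subseteq T(R)$, then $A$ is admissible.}
\end{equation}
We may enlarge $R$ to a c-component of $\an(A)$. It is then reachable, because $\an(A)$ arises from $S$ by deleting sinks. If $R=S$, then $H(S)\subseteq A$ and $S$ is a witness. Otherwise $R$ has a free sink $w$, by minimality. By (F3), $w$ has no proper descendant in $A$, so $w\in A$, and (F1) proves the claim.

Say that sinks $a,b$ of $S$ \emph{dominate} if every subset of $T(S)$ containing both is admissible. In that case $a\neq b$, as no sink is free, and we are done: choose inadmissible pairs $\{a,c\}$ and $J=\{b,u\}$, which forces $c\neq b$ and $u\neq a$. A sole sink would be free, and if there are exactly two sinks they dominate. So assume $|H(S)|\geq3$.

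Take a spanning tree of $S$, with edges joining nodes that share a root. Let $v_1,v_2\in H(S)$ be two leaves of its smallest subtree containing $H(S)$. Then $H(S)-v_i$ lies in a single c-component $S_i$ of $S-v_i$. Every node is joined in the tree to the nearer of $v_1,v_2$ by a path avoiding the other, so $S=S_1\cup S_2$. Let $h\in S_1\cap S_2$ be a third sink of $S$, and let $w_i$ be a free sink of $S_i$.

Suppose that some connected $R_0\ni w_1,w_2$ lies in $\an(\{a,b\})$, for sinks $a,b$ of $S$. Then $a,b$ dominate. Indeed, let $a,b\in A\subseteq T(S)$. Each $u\in A$ lies in some $T(S_i)$, and we add to $R_0$ a witness of $\{u,w_i\}$ in $S_i$. This witness contains $w_i$ and lies in $\an(A)$, so the union satisfies the hypothesis of Eq.~\eqref{eq:anc}. There are now three cases.
\begin{enumerate}[(1)]
\item One of $w_1,w_2$ is an ancestor of the other within $S$, or they coincide. Both then lie in $\an(\{a\})$ for some sink $a$. Take as $R_0$ the union of witnesses of $\{h,w_1\}$ in $S_1$ and $\{h,w_2\}$ in $S_2$, both of which contain $h$. Then $a,h$ dominate.
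\item Case (1) fails, and $\{w_1,w_2\}$ has a witness $R_0$. This contains both nodes, since one that it omitted would be an ancestor of the other. Any sinks $a,b$ with $w_1,w_2\in\an(\{a,b\})$ dominate.
\item The pair $\{w_1,w_2\}$ is not admissible. Then $w_1\notin T(S_2)$ and $w_2\notin T(S_1)$, so both are sinks of $S$ other than $h$. Choose an inadmissible $J=\{h,u\}$. Necessarily $u\notin\{w_1,w_2\}$, and by symmetry we may assume $u\in T(S_1)$. By (F1), $J\cup\{w_1\}$ has a witness, which contains $h$. Adding a witness of $\{h,w_2\}$ gives one of $J\cup\{w_1,w_2\}$. Take $(a,b,c):=(w_1,h,w_2)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:stuck}
If $\mathcal{G}$ has a stuck set, $\mathcal{N}_V$ is not solvable.
\end{proposition}
\begin{proof}
Assume that $\mathcal{N}_V$ is solvable, and let $S$ be a minimal stuck set.

\emph{Reduction to Boolean variables.} Permute, for each variable, all states but the first. Let $\bar{z}_v$ record whether $z_v$ is the first state, and let $\rho_v(z_v)$ be $1$ if so and $1/(d_v-1)$ otherwise. The invariant functions are those of the form $q(\bm{z})=\bar{q}(\bar{\bm{z}})\prod_{v\in W}\rho_v(z_v)$. By induction on $|W|$, such a $q$ is in $\mathcal{K}(W)$ if and only if $\bar{q}$ is in its Boolean counterpart. Here we use that the factors in (b) are unique, and hence invariant. By the restriction principle, we may assume that every $Z_v$ takes the values $\pm1$.

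\emph{Reduction to $S$.} Let $\mathcal{N}_W$ be solvable. If $v\in H(W)$, the members of $\mathcal{N}_W$ invariant under $z_v\mapsto-z_v$ form $\mathcal{N}_{W-v}$, by (a) and its converse. So $\mathcal{N}_{W-v}$ is solvable. If $W$ is not connected, the factors in (b) vary independently and the log-likelihood is a sum over them. The local estimate for each c-component is then a rational function of that for $W$, by Prop.~\ref{prop:known}(i). Solvability thus passes to all reachable sets, and in particular to $S$.

\emph{Reduction to three variables.} Put $\chi_A:=\prod_{v\in A}z_v$. With the notation of Prop.~\ref{prop:pattern}, let
\[
s:=z_a\,,\qquad t:=z_c\,,\qquad r:=\chi_J\,.
\]
Consider the sign changes of the variables that preserve $s$, $t$ and $r$. They preserve $\mathcal{N}_S$, and their orbits are the eight fibres of $(s,t,r)$. The fixed points of a finite group acting on a manifold form a submanifold, whose tangent vectors are the invariant ones. Near the uniform PMF, the invariant members of $\mathcal{N}_S$ therefore form a manifold $\mathcal{F}$. By Prop.~\ref{prop:known}(ii), $\dim\mathcal{F}$ is the number of admissible sets among those of the seven monomials in $s,t,r$. The sets of $s$, $rs$ and $rst$ are admissible, and those of $st$ and $r$ are not. That of $t$ is admissible exactly when $c\in S$, and that of $rt$ may or may not be. We now find one equation of $\mathcal{F}$ for each inadmissible set.

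Let $p\in\mathcal{F}$. Averaging $p$ over $z_b$ leaves only the monomials $s,t,st$, and gives a member of $\mathcal{N}_{S-b}$. Averaging over $z_a$ leaves only $t,r,rt$, and gives a member of $\mathcal{N}_{S-a}$. By minimality, $S-a$ and $S-b$ are peelable. In either case we have a PMF in $\mathcal{N}_W$, with $W\subset S$ peelable, proportional to $1+\sum_{i=0}^2e_i\chi_{A_i}$, where $A_0=A_1\triangle A_2$ and $e_i=\E[\chi_{A_i}]$.

Order $V$ topologically for the graph $\mathcal{E}$ of Prop.~\ref{prop:peel}. The last node $v$ of $A_0\cup A_1\cup A_2$ lies in exactly two of these sets, say $A_1$ and $A_2$. The PMF is then proportional to
\[
(1+e_0\chi_{A_0})(1+\varphi_1\chi_{A_1}+\varphi_2\chi_{A_2})\,,\qquad e_1=\varphi_1+e_0\varphi_2\,,\quad e_2=\varphi_2+e_0\varphi_1\,.
\]
The second factor is twice the conditional PMF of $Z_v$ given its predecessors. If $\varphi_1\neq0$, Prop.~\ref{prop:peel} gives $v\in W$ and $A_1\subseteq T(S_v)$, so $A_1$ is admissible by (F1). Hence an inadmissible $A_1$ forces $e_1=e_0e_2$, and symmetrically for $A_2$. The same argument, applied to the first factor and the last node of $A_0$, shows that an inadmissible $A_0$ forces $e_0=0$. If two of the sets are inadmissible, both their expectations therefore vanish.

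The set $\{a,c\}$ contains the last node of its triple, so $\E[st]=\E[s]\E[t]$ on $\mathcal{F}$. If $c\notin S$, we also have $\E[t]=0$. The second triple gives one of the following, the same throughout $\mathcal{F}$:
\[
(\mathrm{I})\ \ \E[r]=\E[rt]=0\,,\qquad(\mathrm{II})\ \ \E[r]=\E[t]\,\E[rt]\,,\qquad(\mathrm{III})\ \ \E[r]=0\,,
\]
with (I) occurring when the set of $rt$ is inadmissible. These equations express the inadmissible moments as polynomials in the admissible ones. They define a smooth model on $\{-1,1\}^3$ that contains $\mathcal{F}$ and has the same dimension. The two coincide near the uniform PMF, so this model is solvable by the restriction principle.

If $c\notin S$, the model is $\mathcal{P}_1$ or $\mathcal{P}_2$. If $c\in S$ and (III) holds, it is $\mathcal{P}_3$. In the remaining cases the equations say that $s$ is independent of $t$, and either that $r$ is uniform given $t$ or that $rt$ is independent of $t$. They constrain only the conditional PMF of $(s,r)$ given $t$, whose estimate is unaffected by imposing $\E[t]=0$. Again $\mathcal{P}_1$ or $\mathcal{P}_2$ would be solvable. Every case contradicts Prop.~\ref{prop:three}.
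\end{proof}

The last ingredient concerns roots with few states. From now on $X$ is the Zariski closure of $\mathcal{M}$, and $m$ its maximum likelihood degree. We perturb a product PMF, as is done in \cite{evans}, but with signed tables, which allows us to use only two states of each root.

\begin{proposition}\label{prop:rational}
If $m=1$, the BN is full.
\end{proposition}
\begin{proof}
By Huh's theorem \cite{huh}, each coordinate of the unique critical point $\Phi(n)$ is a constant times a product of integer powers of non-zero linear forms in $n$. The positive product PMFs span $\mathbb{R}^\Omega$ and have an irreducible closure. We can thus choose one, $\pi=\prod_v\pi_v$, at which none of the forms vanishes. Then $\Phi$ is analytic near $\pi$ and takes values in $X$, so its differential $D$ at $\pi$ has rank at most $\dim X$.

Every smooth $p\in X$ near $\pi$ is critical for $n=p$. By continuity, $\Phi$ is the identity on $X$ near $\pi$. Hence $D$ fixes the velocity at $\pi$ of every curve in $X$. It suffices to show that these velocities span a space of dimension at least $\dim\mathcal{N}_V$.

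Let $R$ be connected. Choose a tree, made of arcs of $\mathcal{G}$ leaving roots, whose manifest nodes are exactly those of $R$ and in which each root has at least two neighbours. Let $k_v$ be the degree of $v\in R$. Give each root $Y$ of the tree two states $1$ and $0$ of probabilities $\epsilon$ and $1-\epsilon$. Give $v\notin R$ the table $\pi_v$, and $v\in R$ the table
\[
\pi_v(z_v)\Bigl(1+\tau_v\,\epsilon^{1-k_v}f_v(z_v,\bm{z}_{\pa(v)})\prod_{Y\sim v}(Y-\epsilon)\Bigr)\,,\qquad\text{where }\sum_{z_v}\pi_vf_v=0\,,
\]
$\tau_v$ is real, and $\sim$ is adjacency in the tree. The entries may be negative. They sum to one, however, so the marginal $p_\epsilon$ satisfies every polynomial identity valid on $\mathcal{M}$, and lies in $X$. Expanding,
\[
p_\epsilon=\pi\sum_{U\subseteq R}\gamma_U(\epsilon)\prod_{v\in U}\tau_vf_v\,,\qquad\gamma_U(\epsilon):=\epsilon^{\sum_{v\in U}(1-k_v)}\prod_Y\E\bigl[(Y-\epsilon)^{j_Y}\bigr]\,,
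\]
where $j_Y$ is the number of neighbours of $Y$ in $U$. The moment is $1$ for $j_Y=0$, zero for $j_Y=1$, and a polynomial $\epsilon+O(\epsilon^2)$ otherwise. So $\gamma_U$ is divisible by $\epsilon$ to the power
\[
|U|-\sum_{v\in U}k_v+|\{Y:j_Y>0\}|\,.
\]
This is the number of components of the forest formed by $U$ and its neighbours, which is positive if $U\neq\emptyset$. Also, $\gamma_R=\epsilon+O(\epsilon^2)$. Thus $p_\epsilon$ is a polynomial curve through $\pi$. Its velocity is a polynomial in the $\tau_v$, in which $\prod_{v\in R}\tau_v$ has coefficient $\pi\prod_{v\in R}f_v$. This coefficient lies in the span of the velocities.

Now let $R$ be a witness of $A$. Take functions $g_u(z_u)$ of $\pi_u$-mean zero for $u\in A$, and put $g_u:=1$ elsewhere. Let $h_u:=g_u$ on $H(R)$, let $h_u$ have mean zero and no zeros on $R\setminus H(R)$, and let $h_u:=1$ outside $R$. Assign each $u\in\pa(R)$ to one of its children in $R$, and put $f_v:=h_v\prod_u g_u/h_u$, over the $u$ assigned to $v$. Then $\prod_{v\in R}f_v=\prod_{u\in A}g_u$. As $A$ and the $g_u$ vary, these products span a space of dimension $\sum_A\prod_{u\in A}(d_u-1)=\dim\mathcal{N}_V$.
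\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}]
For almost every $B$, all parameters are positive, the marginal $P$ is a smooth point of $X$, and the parametrisation has rank $\dim X$ at $B$. Near $P$, the set $\mathcal{M}$ then coincides with the real part of $X$, and is a smooth model. Since $P$ is the unique maximiser of $\sum_{\bm{z}}P(\bm{z})\log p(\bm{z})$ on the compact set $\mathcal{M}$, all global maximisers are near $P$ when $n/N$ is. With probability tending to one, therefore, $L^*=\prod_{\bm{z}}\hat{p}_{\bm{z}}(n)^{n(\bm{z})}$. By Prop.~\ref{prop:arith}(ii), this number has degree $m$ and Galois group $\Gamma$.

In case (i), Prop.~\ref{prop:peel} shows that the empirical BN has dimension $\dim X$. Its closure is irreducible and contains $X$, so it equals $X$. The PMF obtained from the relative frequencies is thus a real point of $X$ near $P$. It belongs to $\mathcal{M}$, whence $l^*=\lambda^*$.

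In case (ii), $X$ is the closure of $\mathcal{N}_V$, and $\Gamma$ is not solvable by Prop.~\ref{prop:stuck}. In case (iii), $m\geq2$ by Prop.~\ref{prop:rational}. In both cases $L^*$ differs from the rational upper bound $\exp\lambda^*$, whatever the order.
\end{proof}

Two consequences are worth recording. First, if $\mathcal{G}$ is peelable, $\mathcal{N}_V$ is open in the empirical model by Prop.~\ref{prop:peel}, so its local estimate is rational. By Prop.~\ref{prop:stuck} there is then no stuck set. Greedy deletion of free sinks thus decides peelability, and finds the order, in polynomial time.

Second, every acyclic directed mixed graph arises from some $\mathcal{G}$. For any discrete nested Markov model, the following are therefore equivalent: the likelihood equations are solvable by radicals; the maximum likelihood degree is one; the model has the same Zariski closure as a BN without latent variables; the graph is peelable. None of these depends on the numbers of states.

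\section{Conclusions}\label{sec:conc}
We have determined when the empirical network gives the maximum likelihood of a typical large sample: the network must be full and its graph peelable. In that case, comparing an EM run with $\lambda^*$, computed along the order found by peeling, is an exact test of global optimality. In every other case even an optimal run falls short of $\lambda^*$, and no other rational expression in the counts can take its place. For full networks, radicals do not help either. We have not settled whether radicals can ever suffice for a network that is not full, and leave this to future work.

\end{document}
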